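\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Decentralized PI-control with Anti-windup in Resource Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Agner, Hansson, Kergus, Rantzer, Tarbouriech and Zaccarian. It concerns stable first-order agents with a constant disturbance, whose inputs pass through nonlinearities with slopes in $[0,1]$ and are coupled by an M-matrix. Under local tuning rules, decentralized PI-controllers with anti-windup give such a network a unique, globally asymptotically stable equilibrium. We derive this from one application of the triangle inequality: after a multiple of the identity is added, the closed-loop vector field has a Lipschitz constant smaller than that multiple in a weighted 1-norm. Existence, uniqueness and stability all follow from this estimate. The same argument gives exponential convergence and allows a weaker tuning rule, which covers the gains of the original district heating example.
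\end{abstract}

\section{Introduction}

This paper concerns networks in which several agents draw on one limited supply, so that an agent who takes more leaves less for the rest. Communication networks \cite{kelly} and district heating grids \cite{bottlenecks} are typical examples. A basic model is
\begin{equation}
    \dot x = -Ax + Bf(u) + w. \label{eq:plant}
\end{equation}
The entry $x_i$ is the control error of agent $i$, the positive diagonal matrix $A$ describes the agents' own dynamics, and $w$ is a constant disturbance. Competition for the supply is expressed by the M-matrix $B$. The nonlinearity $f$ acts entrywise with slopes in $[0,1]$, the main example being saturation.

Several controllers have been studied for saturated plants of this kind, among them static feedback \cite{bauso} and PI-control with a coordinating anti-windup signal \cite{coordination}. The fully decentralized PI-controller with anti-windup was analyzed by Agner et al.\ \cite{source}, whose main theorem states that local tuning rules guarantee a globally asymptotically stable equilibrium. We know of two proofs, and both treat existence and stability as separate problems. In \cite{source}, the equilibrium is obtained from Banach's theorem applied to the stationary equations. Stability is then shown with a Lyapunov function built from integrals of the nonlinearity. Part of its derivative is handled by distinguishing sign patterns, and the rest by diagonal stability of M-matrices and a quadratic estimate. In \cite{nonlinear}, Agner and Rantzer take $f$ to be the saturation but allow a nonlinear interconnection. They obtain an equilibrium from Brouwer's theorem and use a weighted 1-norm as a nonsmooth Lyapunov function. Its derivative is again examined by sign patterns, together with a separate lemma on the interconnection.

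We show that for \eqref{eq:plant} the separate Lyapunov analysis can be removed. In suitable coordinates the closed loop reads $\dot\xi=-\kappa\xi+G(\xi)$, and the triangle inequality shows that $G$ has a Lipschitz constant smaller than $\kappa$. Banach's theorem then gives the equilibrium, and Gr\"onwall's inequality gives its stability. No cases are distinguished, no nonsmooth function is differentiated, and no invariance principle is used. The proof covers every nonlinearity and every choice of gains allowed in \cite{source}. It also yields exponential convergence, under a weaker tuning rule. We do not treat the nonlinear interconnections of \cite{nonlinear}.

The ingredients have clear precedents. The coordinates come from \cite{source}. So does the device of adding a multiple of the identity and splitting an input increment into two parts of equal sign, which is applied there to the stationary equations only. Our norm is a perturbation of the Lyapunov function in \cite{nonlinear}. Writing a vector field that contracts in a 1-norm as a scalar decay plus a Lipschitz map is a known technique; see \cite{monotone} and \cite[Theorem 2]{kuang}. What we add is the observation that, with the perturbed weights, the algebraic estimate applies to the whole closed-loop vector field, so that a single computation settles both existence and stability.

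Section \ref{sec:data} describes the closed loop and Section \ref{sec:results} states the results. Section \ref{sec:example} applies them to the district heating example of \cite{source}. Sections \ref{sec:existence} and \ref{sec:stability} contain the proof of the main theorem. For completeness, Section \ref{sec:optimality} proves the accompanying optimality result of \cite{source}. Section \ref{sec:conclusions} concludes.

\textit{Notation:} Inequalities and absolute values $|\cdot|$ of vectors and matrices are understood entry by entry. In particular, $v>0$ means that every entry of $v$ is positive. We write $\ones$ for the all-ones vector, $\norm{v}_1=\ones^\top|v|$, and $\sat(v)_i=\max(-1,\min(1,v_i))$. A square matrix $N$ is strictly diagonally column-dominant if $|N_{j,j}|>\sum_{i\ne j}|N_{i,j}|$ for every $j$.

\section{Problem Data and Controller}\label{sec:data}

In \eqref{eq:plant} we have $x,u,w\in\R^n$ and $A,B\in\R^{n\times n}$. The nonlinearity is restricted as follows.

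\begin{assumption}\label{ass:f}
    The map $f$ has the form $f(u)=(f_1(u_1),\dots,f_n(u_n))^\top$, where $0\le (f_i(\alpha)-f_i(\beta))/(\alpha-\beta)\le 1$ for all $i$ and all real $\alpha\neq\beta$.
\end{assumption}

The normalization $f(0)=0$, imposed in \cite{source}, will not be needed. Set $h(u)=u-f(u)$. Given $u,u'\in\R^n$, Assumption \ref{ass:f} says that $f_i(u_i)-f_i(u_i')=\theta_i(u_i-u_i')$ for some $\theta_i\in[0,1]$. The corresponding increment of $h_i$ is $(1-\theta_i)(u_i-u_i')$, and therefore
\begin{equation}
    |f(u)-f(u')|+|h(u)-h(u')|=|u-u'|. \label{eq:split}
\end{equation}

The controller of \cite{source} is
\begin{align}
    \dot z &= x+Sh(u), \label{eq:z}\\
    u &= -Px-Rz, \label{eq:u}
\end{align}
where $P$, $R$ and $S$ are diagonal matrices holding the proportional gains $p_i$, the integral gains $r_i$ and the anti-windup gains $s_i$. By the closed loop we mean \eqref{eq:plant}, \eqref{eq:z} and \eqref{eq:u}. Its vector field is globally Lipschitz, so solutions are unique and exist for all time.

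\begin{assumption}\label{ass:system}
    The matrix $A$ is diagonal with entries $a_i>0$, the gains $p_i,r_i,s_i$ are positive, and $w$ is constant. The matrix $B$ is an M-matrix: its off-diagonal entries are non-positive and its eigenvalues have positive real part.
\end{assumption}

We need one classical fact about M-matrices \cite[Section 2.5]{horn}, and include its proof.

\begin{proposition}\label{prop:M}
    If $B$ is an M-matrix, then $B^\top\eta>0$ for some vector $\eta>0$.
\end{proposition}
\begin{proof}
    For large $\beta$ we have $\beta I-B\ge0$, so $e^{-Bt}=e^{-\beta t}e^{(\beta I-B)t}\ge0$ for $t\ge0$. Hence $B^{-1}=\int_0^\infty e^{-Bt}\,dt\ge0$. Since $B^{-1}$ has no zero column, $\eta^\top=\ones^\top B^{-1}$ is positive, and $B^\top\eta=\ones$.
\end{proof}

\section{Main Results}\label{sec:results}

We state three results, corresponding to Theorems 1--3 of \cite{source}. The first requires no tuning.

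\begin{theorem}[Equilibrium Existence and Uniqueness]\label{thm:existence}
    Under Assumptions \ref{ass:f} and \ref{ass:system}, the closed loop has exactly one equilibrium $(x^0,z^0)$ for each $w\in\R^n$.
\end{theorem}

For stability, introduce the diagonal matrices
\[
    K=RP^{-1},\qquad D=A-K,
\]
and let $d_i=a_i-r_i/p_i$ be the diagonal entries of $D$.

\begin{assumption}\label{ass:tuning}
    For every $i$, we have $d_i\ge0$ and $d_i\,|1-p_is_i|<d_i+r_is_i$.
\end{assumption}

\begin{remark}
    Assumption \ref{ass:tuning} involves only local data. It holds whenever $r_i\le a_ip_i$ and $p_is_i\le2$, since then $|1-p_is_i|\le1$. In particular, it is implied by the rules $r_i<a_ip_i$ and $p_is_i<1$ of \cite{source,nonlinear}. If $a_ip_i/2\le r_i\le a_ip_i$, it holds for every $s_i>0$, since then $d_ip_is_i\le r_is_i$.
\end{remark}

Let $y=-Rz$ denote the integral part of the input. The map $(x,z)\mapsto\xi=(y,u)$ is linear and invertible, so $\xi$ may serve as the state. For vectors $c,q>0$ we use the norm
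\begin{equation}
    \norm{\xi}=c^\top|y|+q^\top|u|. \label{eq:norm}
\end{equation}
The following is the main theorem.

\begin{theorem}[Global Exponential Stability]\label{thm:stability}
    Under Assumptions \ref{ass:f}--\ref{ass:tuning}, there are vectors $c,q>0$ and a rate $\lambda>0$, independent of $f$ and $w$, such that any two solutions $\xi,\xi'$ of the closed loop satisfy
    \begin{equation}
        \norm{\xi(t)-\xi'(t)}\le e^{-\lambda t}\norm{\xi(0)-\xi'(0)},\qquad t\ge0. \label{eq:decay}
    \end{equation}
    In particular, $(x^0,z^0)$ is globally exponentially stable, and hence globally asymptotically stable.
\end{theorem}

The last result concerns saturated inputs. For a diagonal matrix $\Gamma$ with positive diagonal entries, the best steady state that the plant can reach is described by
\begin{equation}
    \min_{x,v}\ \norm{\Gamma x}_1\quad\text{subject to}\quad Ax=Bv+w,\quad -\ones\le v\le\ones. \label{eq:opt}
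\end{equation}

\begin{theorem}[Equilibrium Optimality]\label{thm:optimality}
    Suppose that Assumption \ref{ass:system} holds, that $f=\sat$, and that $\Gamma A^{-1}B$ is strictly diagonally column-dominant. If $u^0$ is the input at the equilibrium, then $(x^0,\sat(u^0))$ is the unique solution of \eqref{eq:opt}.
\end{theorem}

\section{Numerical Example}\label{sec:example}

Consider the ten buildings of \cite[Section 4]{source} at a constant outdoor temperature, with time measured in hours. After division by the heat capacities, the model has the form \eqref{eq:plant} with $f=\sat$ and
\[
    a_i=0.0835,\qquad B_{i,i}=6,\qquad B_{i,j}=-0.075\min(i,j)\quad(i\neq j).
\]
Every column sum of $B$ is at least $6-0.075\cdot45=2.625$, so $B$ is an M-matrix by Gershgorin's theorem. The gains used there are $p_i=2.5$, $r_i=0.2$ and $s_i=2$. Since $p_is_i=5$, they violate the rule $p_is_i<1$, and the stability theorems of \cite{source,nonlinear} do not apply. Assumption \ref{ass:tuning} does hold, because $d_i=0.0035$ and $0.014<0.4035$.

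The rate can be found by hand. The proof of Theorem \ref{thm:stability} works with any positive $c$, $q$ and $\lambda$ satisfying the three inequalities \eqref{eq:weights} below. For $c=q=\ones$, the entries of their left-hand sides are at most
\[
    0.0035-0.08,\qquad 0.08-0.0035-2.5\cdot2.625,\qquad 4\cdot0.08-0.4035,
\]
respectively. The largest of these numbers is $-0.0765$. Thus \eqref{eq:decay} holds in the unweighted 1-norm of $(y,u)$ with $\lambda=0.0765$, a time constant of about 13 hours, however deeply the valves saturate.

\section{Proof of Equilibrium Existence and Uniqueness}\label{sec:existence}

By \eqref{eq:u} we have $Px=y-u$. Hence $\dot y=K(u-y)-RSh(u)$ and $\dot u=\dot y-P\dot x=D(y-u)-RSh(u)-PBf(u)-Pw$. Substituting $u=f(u)+h(u)$ and $R=KP$, the closed loop becomes
\begin{equation}
\begin{aligned}
    \dot y&=-Ky+Kf(u)+K(I-PS)h(u),\\
    \dot u&=Dy-(D+PB)f(u)-(D+RS)h(u)-Pw.
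\end{aligned}
\label{eq:loop}
\end{equation}
We abbreviate this as $\dot\xi=F(\xi)$. Theorems \ref{thm:existence} and \ref{thm:stability} both rest on the next estimate.

\begin{lemma}\label{lem:key}
    Under Assumptions \ref{ass:f}--\ref{ass:tuning}, there are vectors $c,q>0$ and scalars $\kappa>\lambda>0$, independent of $f$ and $w$, such that $G(\xi)=\kappa\xi+F(\xi)$ satisfies
    \[
        \norm{G(\xi)-G(\xi')}\le(\kappa-\lambda)\norm{\xi-\xi'}\qquad\text{for all }\xi,\xi'\in\R^{2n}.
    \]
\end{lemma}

\begin{proof}
    Take $q=P^{-1}\eta$ with $\eta$ from Proposition \ref{prop:M}. We choose $c>0$ and $\lambda>0$ so that
    \begin{equation}
    \begin{aligned}
        Dq-Kc&\le-\lambda c,\\
        Kc-(D+PB)^\top q&\le-\lambda q,\\
        |I-PS|Kc-(D+RS)q&\le-\lambda q.
    \end{aligned}
    \label{eq:weights}
    \end{equation}
    This is possible. At $c=K^{-1}Dq\ge0$, the first left-hand side is zero, the second is $-B^\top\eta<0$, and the third is negative by Assumption \ref{ass:tuning}. A slight increase of every entry of $c$ makes $c$ positive and all three left-hand sides negative. Any small $\lambda>0$ then works.

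    Since $PB$ has no positive off-diagonal entry, we can take $\kappa>\lambda$ so large that $\kappa I-K$, $\kappa I-D-PB$ and $\kappa I-D-RS$ are non-negative matrices. Let $\tilde y,\tilde u,\tilde f,\tilde h$ be the increments of $y,u,f(u),h(u)$ between $\xi'$ and $\xi$. Writing $\kappa\tilde u=\kappa\tilde f+\kappa\tilde h$ and applying the triangle inequality, we get from \eqref{eq:loop}
    \begin{align*}
        \norm{G(\xi)-G(\xi')}
        &\le c^\top\Big((\kappa I-K)|\tilde y|+K|\tilde f|+K|I-PS|\,|\tilde h|\Big)\\
        &\quad+q^\top\Big(D|\tilde y|+(\kappa I-D-PB)|\tilde f|+(\kappa I-D-RS)|\tilde h|\Big)\\
        &\le(\kappa-\lambda)\Big(c^\top|\tilde y|+q^\top|\tilde f|+q^\top|\tilde h|\Big).
    \end{align*}
    The last step uses the three lines of \eqref{eq:weights} for the coefficients of $|\tilde y|$, $|\tilde f|$ and $|\tilde h|$, in that order. By \eqref{eq:split}, the final bracket equals $\norm{\xi-\xi'}$.
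\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:existence}}]
    Through \eqref{eq:u}, the equilibria correspond one-to-one to the solutions $(x,u)$ of $Ax=Bf(u)+w$ and $x=-Sh(u)$. These equations do not contain $P$ or $R$, so we may take $P=I$ and $R=A$. Then $D=0$ and Assumption \ref{ass:tuning} holds. By Lemma \ref{lem:key}, $G/\kappa$ is a contraction of $\R^{2n}$, so it has exactly one fixed point by Banach's theorem. Its fixed points are the zeros of $F$.
\end{proof}

\section{Proof of Global Exponential Stability}\label{sec:stability}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stability}}]
    Every solution satisfies $\frac{d}{dt}(e^{\kappa t}\xi)=e^{\kappa t}G(\xi)$. Integrate this for two solutions and subtract. By Lemma \ref{lem:key}, the function $\psi(t)=e^{\kappa t}\norm{\xi(t)-\xi'(t)}$ satisfies
    \[
        \psi(t)\le\psi(0)+(\kappa-\lambda)\int_0^t\psi(\tau)\,d\tau .
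    \]
    Gr\"onwall's inequality gives $\psi(t)\le e^{(\kappa-\lambda)t}\psi(0)$, which is \eqref{eq:decay}. For the last claim, let $\xi'$ be the equilibrium of Theorem \ref{thm:existence}.
\end{proof}

\begin{remark}
    The starting point $c=K^{-1}Dq$ in the proof of Lemma \ref{lem:key} gives exactly the weights of the Lyapunov function in \cite{nonlinear}. With them, the first line of \eqref{eq:weights} forces $\lambda=0$ when all $d_i$ are positive. Increasing $c$ is what makes the contraction strict, and this in turn provides both the equilibrium and the convergence to it.
\end{remark}

\section{Proof of Equilibrium Optimality}\label{sec:optimality}

The argument here is that of \cite{source}, condensed by means of a sign vector.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:optimality}}]
    Let $N=\Gamma A^{-1}B$. Its off-diagonal entries are non-positive, and its diagonal entries are positive because Proposition \ref{prop:M} forces $B_{j,j}>0$. Column dominance therefore means $N^\top\ones>0$.

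    With $v^0=\sat(u^0)$, the pair $(x^0,v^0)$ is feasible for \eqref{eq:opt}. Let $(x,v)$ be any feasible pair and put $\mu=v-v^0$, so that $\Gamma x=\Gamma x^0+N\mu$. Since $x^0=-S(u^0-v^0)$, the inequality $x_i^0>0$ implies $v_i^0=-1$, and $x_i^0<0$ implies $v_i^0=1$. Thus $x_i^0\mu_i\ge0$ for all $i$, and there is $\sigma\in\{-1,1\}^n$ with $\sigma_ix_i^0=|x_i^0|$ and $\sigma_i\mu_i=|\mu_i|$. We have $\sigma_iN_{i,j}\mu_j\ge N_{i,j}|\mu_j|$, with equality for $i=j$ and because $N_{i,j}\le0$ for $i\ne j$. Consequently
    \[
        \norm{\Gamma x}_1\ge\sigma^\top(\Gamma x^0+N\mu)\ge\norm{\Gamma x^0}_1+\ones^\top N|\mu|.
    \]
    The last term is positive unless $\mu=0$, in which case $(x,v)=(x^0,v^0)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For stable first-order agents with M-matrix coupling and input nonlinearities with slopes in $[0,1]$, one Lipschitz estimate explains why the decentralized PI-controller with anti-windup works. It gives a unique equilibrium for all positive gains, and global exponential stability under the local rule of Assumption \ref{ass:tuning}. That rule contains the one in \cite{source} and admits the gains used in its district heating example.

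We have not shown that Assumption \ref{ass:tuning} is necessary, and it would be useful to know how large the anti-windup gain may be when $r_i<a_ip_i/2$. It also remains to be seen whether an equally short argument exists for the nonlinear interconnections of \cite{nonlinear}. These are only assumed continuous, so a finite $\kappa$ need not exist.

\end{document}
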